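# A CONSTANT DATA OVERHEAD SUFFICES TO LIMIT MEMORIZATION UNDER LOG-LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Piecewise information limited (PIL) training protects a work by bounding the number of bits that a model keeps about it. We study what such a bound costs. Take any learner for discrete generative models, any corpus split into $t$ shards, and any $\eta>0$. We construct one releasable model that keeps at most a fraction $\lambda=(1+\eta)/(\eta t)$ of the description length of any group of entries, up to logarithmic terms per entry. With high probability its log-loss is, on all texts simultaneously, at most $1+\eta$ times the average loss of the shard models, plus small additive terms.

Consequently, for every $\theta>0$, a constant factor more data suffices to match any learner's KL risk within a factor $1+\eta$ and a small additive error, on every distribution, while keeping about a $\theta$ fraction of each entry. The factor does not depend on the model, the sample size or the entry length.

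The constant is sharp. A work that occurs in less than an $\eta/(1+\eta)$ fraction of the shards keeps a constant fraction of its entropy. Above that fraction, there are learners for which every model of this quality reveals almost the whole work with constant probability. The construction is explicit but not computationally efficient.

## 1 INTRODUCTION

A model can be allowed to learn something from a book without being allowed to store it. Anonymous (2027) formalized this through PIL algorithms, whose budget of $\alpha$ bits per entry need only be small compared with the entropy of a work. Such a budget can be far larger than those customary in differential privacy (DP), so one may hope that it is cheap to meet. That paper proves no utility guarantee for training, and so leaves open how much data or quality must be given up.

We answer this question for log-loss, the objective on which language models are trained. The cost is a constant factor in data, and one constant works for every learner.

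**Copyright protection.** Vyas et al. (2023) train models on separate shards and combine them, for example by a geometric mean. Their guarantee concerns the response to a prompt, and Cohen (2025) showed that it permits verbatim copying. We also use shards, but we limit the information in the entire released model. The protection therefore survives white-box access and unlimited prompting.

**Memorization.** Brown et al. (2021) gave problems on which near-optimal accuracy requires storing a constant fraction of the sample. Feldman et al. (2025) and Feldman et al. (2026) determined how necessary memorization falls with the sample size for particular classification and estimation problems. We give an upper bound that covers every discrete generative modeling problem under log-loss.

**Differential Privacy.** DP with a large budget prevents reconstruction (Balle et al., 2022; Cairney-Leeming et al., 2026). The closest general utility result is due to Afzali et al. (2026), who privatize any distribution learner in total variation distance. They obtain small privacy parameters on arbitrary domains, with a data overhead that grows with the learner's sample complexity. Our overhead is constant, and we control log-loss and KL risk with no assumption on the data. Our mechanism is itself a form of DP, with a budget proportional to description length.

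**Additional Related Work:** Appendix B credits the techniques that we build on.

### 1.1 Our Contribution: A Universal Reduction to PIL Training

**A Sharded Model.** Logarithms are in base 2. The sets of shards, prompts and responses are countable. A *model* $h$ assigns a response distribution $h(\cdot|u)$ to each prompt $u$, and its loss is $L_h(v|u)=\log(1/h(v|u))$. We fix a public distribution $\omega$ of full support on prompts and write $|u|=\log(1/\omega(u))$ for the length of $u$. For promptless models there is a single prompt, of length zero.

A *learner* is any map from a shard $B$ to a model $a_B$. A randomized learner can be replaced by its mean, which by convexity increases neither expected loss nor expected KL divergence. A *corpus* is a tuple $S=(B_1,\dots,B_t)$, and our benchmark is
$$\bar L_S(v|u)=\frac1t\sum_{j=1}^t L_{a_{B_j}}(v|u).$$

**Measuring What Is Retained.** We use the following form of the PIL condition.

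**Definition 1.** *(Anonymous, 2027) A mechanism with output $Y$ is $(\alpha,\beta,k)$-PIL if the following holds for every set $\sigma$ of at most $k$ positions, every fixing of the other entries, and every distribution of the entries $X_\sigma$. If $X'_\sigma$ is an independent copy of $X_\sigma$, then for all events $\mathcal O$,*
$$\mathbb P[(X_\sigma,Y)\in\mathcal O]\le 2^\alpha\,\mathbb P[(X'_\sigma,Y)\in\mathcal O]+\beta.$$

We prove a finer guarantee, which charges each change to the corpus by its description length.

**Definition 2.** *An edit code is a function $c(B'|B)\in[0,\infty]$ with $\sum_{B'}2^{-c(B'|B)}\le1$ for every $B$. Given a tolerance $\gamma\in(0,1/2]$, it defines*
$$d(S,S')=\sum_{j:\,B_j\ne B'_j}\Big(c(B_j|B_j')+c(B_j'|B_j)+2\log(1/\gamma)\Big).$$

The main example is the *redaction code*. Here a shard consists of $n$ entries, any of which may be a blank $\star$. Fix a public reference model $\nu$ that, given a shard and a set of its blanks, outputs a distribution over ways to fill them. Let $S^\sigma$ be $S$ with the non-blank positions $\sigma$ blanked. Let $\mathrm{len}_\nu(\sigma)$ be the total log-loss of $\nu$ when it restores these entries, shard by shard. The redaction code, defined in Appendix C.2, satisfies
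$$d(S,S^\sigma)\le \mathrm{len}_\nu(\sigma)+\kappa|\sigma|,\qquad \kappa:=2\log(4n/\gamma).\tag{1}$$

**Guarantees.** Section 2 shows that every learner can be converted into one that retains a $\lambda$ fraction of $d$ and loses a factor $1+\eta$ against $\bar L_S$, up to additive terms.

**Implementation.** Section 3 gives the mechanism. It releases a synthetic transcript of a public hidden Markov model, and one summation proves its accuracy on all texts.

**Optimality.** Section 4 shows that the resulting threshold on duplication is exact for worst-case learners and corpora. For i.i.d. data and groups of size $k\ge\log(1/\eta)$, the data overhead is optimal up to an absolute constant.

## 2 PROTECTION AND QUALITY GUARANTEES

### 2.1 Converting an Arbitrary Learner

**Theorem 1.** *Fix a learner, an edit code, $t\ge1$, $\eta>0$ and $\gamma\in(0,1/2]$. Let $\lambda=\frac{1+\eta}{\eta t}$. There is a training process $\mathcal T$ such that, for every corpus $S$ and $h\sim\mathcal T(S)$:*

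1. ***Limited Retention:*** *For every $S'$ with $d(S,S')<\infty$ and every event $E$,*
$$\mathbb P[\mathcal T(S)\in E]\le 2^{\lambda\, d(S,S')}\,\mathbb P[\mathcal T(S')\in E].$$
2. ***Quality on All Texts:*** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all prompts $u$ and responses $v$ simultaneously satisfy*
$$L_h(v|u)\le(1+\eta)\big(\bar L_S(v|u)+4\gamma\big)+\eta\big(|u|+\log(1/\delta)\big).$$
3. ***Quality on All Distributions:*** *For every prompt $u$ and every distribution $D$ over responses,*
$$\mathbb E\,\mathrm{KL}\big(D\,\|\,h(\cdot|u)\big)\le(1+\eta)\Big(\frac1t\sum_{j}\mathrm{KL}\big(D\,\|\,a_{B_j}(\cdot|u)\big)+4\gamma\Big)+\eta|u|.$$

Proofs for this section are in Appendix C. The entries may be arbitrarily correlated, the shard models need not agree, and each may have memorized its entire shard. Part 3 is multiplicative in the *excess* loss, so it remains informative when the learner is nearly optimal. The term $\eta|u|$ makes both quality bounds weak for a short response to a very long prompt.

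For i.i.d. data, the theorem bounds the cost of PIL training.

**Corollary 1.** *Let $\theta,\eta>0$, $\gamma\in(0,1/2]$ and $t=\lceil\frac{1+\eta}{\eta\theta}\rceil$. Consider any learner that maps $n$ entries from $\{0,1\}^\ell$ to a distribution on $\{0,1\}^\ell$. There is a training process on $tn$ entries that is*
$$\big(\theta k(\ell+\kappa)+\log(1/\beta),\ \beta,\ k\big)\text{-PIL for all }k\text{ and all }\beta\in(0,1],$$
*and that satisfies, for every distribution $D$,*
$$\mathop{\mathbb E}_{S\sim D^{tn},\,h}\mathrm{KL}(D\|h)\le(1+\eta)\Big(\mathop{\mathbb E}_{B\sim D^n}\mathrm{KL}(D\|a_B)+4\gamma\Big).$$
*The process is also $(\epsilon,0)$-DP with $\epsilon=2\ln2\cdot\theta(\ell+\kappa)$.*

For example, twenty times the data suffices to keep about a tenth of each long entry while roughly doubling the risk. The leakage is linear in the group size $k$, whereas the route through concentrated DP in Anonymous (2027) gives a quadratic bound. Choosing $\theta$ of order $\epsilon/(\ell+\kappa)$ also converts any KL learner into a pure DP learner with a conventional budget. For $\epsilon,\eta\le1$ the overhead is then $O((\ell+\kappa)/(\epsilon\eta))$.

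### 2.2 Protecting a Copyrighted Work

Let $R$ be a random work, and let $\mathsf{Rec}(R)$ be the set of responses that count as copies of it. The work need not be an entry. Let $S^\circ$ be a comparison corpus, such as $S$ with all entries derived from $R$ blanked. The trainer need not know $S^\circ$. Let $P$ be a prompt, which may carry side information. The discrete variables $(R,S,S^\circ,P)$ may have any joint law, and the coins of $\mathcal T$ are independent of them. Define the reconstruction entropy
$$H=-\log\mathbb E\Big[\sup_v\,\mathbb P[v\in\mathsf{Rec}(R)\mid S^\circ,P]\Big].$$
A *programming language* is a fixed assignment of functions to binary strings.

**Theorem 2.** *Let $h\sim\mathcal T(S)$ be as in Theorem 1. For every $\Delta\ge0$:*

1. ***Regurgitation:*** *The probability that $d(S,S^\circ)\le\Delta$ and a sample from $h(\cdot|P)$ lies in $\mathsf{Rec}(R)$ is at most $2^{\lambda\Delta-H}$.*
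2. ***Extraction:*** *In any programming language, the probability that $d(S,S^\circ)\le\Delta$ and some program of length at most $b$ maps $(h,S^\circ,P)$ into $\mathsf{Rec}(R)$ is at most $2^{\lambda\Delta+b+1-H}$.*

Thus a work is protected when its entropy exceeds a $\lambda$ fraction of the description length of the material derived from it. By equation 1, that length can be measured by the loss of any public language model.

**The role of duplication.** Suppose $R$ is uniform on $\{0,1\}^\ell$, occupies $k$ fixed positions, and is independent of the other entries and of $P$. Take $\nu$ uniform. With probability at least $1-\delta$, every program that extracts $R$ exactly has length greater than
$$(1-\lambda k)\,\ell-\lambda k\kappa-\log(2/\delta).\tag{2}$$
This is linear in $\ell$ exactly when $k/t<\eta/(1+\eta)$.

Repeats within one shard are cheap. Suppose instead that with probability $1/2$, the model $\nu$ fills all chosen blanks with a single uniform string. Then $i$ copies in one shard contribute at most $\ell+1+i\kappa$ to equation 1. Deduplication therefore matters mainly across shards.

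## 3 IMPLEMENTING THE TRAINING PROCESS

Write $r=\lambda t=1+1/\eta$ and $\rho=(1-\gamma)^r$. Let $K$ be the Markov kernel with $K(B,B')=2^{-c(B'|B)}$ for $B'\neq B$ and the remaining mass on $B$. An *edit step* tosses a coin of bias $\gamma$ until the first tail and applies $K$ once for each head. Its kernel is
$$G=(1-\gamma)\sum_{i\ge0}\gamma^iK^i.$$

**A public process.** The following process does not use the corpus. Draw a hidden shard $B$ from a fixed distribution $p_0$ of full support, and apply an edit step. Then proceed in rounds. In each round, stop with probability $1-\rho$. Otherwise draw $u\sim\omega$ and $v\sim a_B(\cdot|u)$, append $(u,v)$ to the transcript, and apply an edit step to $B$.

Let $\pi$ be the law of the final transcript. For a transcript $y$, let $p_y$ be the posterior of the current hidden shard, and let
$$h_y(v|u)=\sum_Bp_y(B)\,a_B(v|u)$$
be the predictive model.

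**Algorithm 1** Transcript Selection: $\mathcal T(B_1,\dots,B_t)$

1. Draw a transcript $y\sim\pi$.
2. Accept it with probability $W_y(S)=\prod_{j=1}^tp_y(B_j)^\lambda$. If it is rejected, return to step 1.
3. Output $h_y$ for the accepted transcript.

The accepted transcript has law $\pi(y)W_y(S)/Z(S)$, where $Z(S)=\sum_y\pi(y)W_y(S)$. Two lemmas describe this law. Both are proved in Appendix D.

**Lemma 1.** *If $d(S,S')<\infty$, every transcript is at most $2^{\lambda d(S,S')}$ times as likely to be output on $S$ as on $S'$.*

**Lemma 2.** *Let $g_S(v|u)=\prod_ja_{B_j}(v|u)^{1/t}$, and define*
$$\Phi(h)=\sum_{(u,v):\,g_S(v|u)>0}\omega(u)\,g_S(v|u)^r\,h(v|u)^{1-r}.$$
*For every corpus $S$, we have $\mathbb E_{h\sim\mathcal T(S)}\,\Phi(h)\le 2^{4r\gamma}$.*

**Why the model is good on unseen texts.** The acceptance step tests only the fit to the training shards. Since many bits leak from each entry, the usual route from privacy to generalization is unavailable. The argument instead uses the fact that transcripts can be extended.

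Appending a text $v$ multiplies the prior weight of $y$ by about $h_y(v)$. By Bayes' rule, it multiplies the acceptance probability by at least about $(g_S(v)/h_y(v))^r$. So if $h_y$ badly underrates a text that the shard models like, then $y$ has an extension much heavier than itself. This cannot hold for typical $y$, because all extensions of all transcripts together weigh at most $Z(S)$.

## 4 WHEN MEMORIZATION IS UNAVOIDABLE

### 4.1 A Sharp Threshold for Duplication

Equation 2 protects works that occur in less than an $\eta/(1+\eta)$ fraction of the shards. Above that fraction, the extraction length can drop from linear to logarithmic, whichever training process is used.

**Theorem 3.** *Fix $\eta>0$, $C\ge0$ and integers $k\le t$ with $k/t>\eta/(1+\eta)$. Put $\zeta=\frac14\big(1-(1+\eta)(1-k/t)\big)>0$. For all large $\ell$ there are a programming language and a promptless learner, whose shards are single entries from $\{0,1\}^\ell\cup\{\star\}$, with the following property. Let $\mathcal T'$ be any training process with*
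$$\mathbb E_{h\sim\mathcal T'(S)}\,L_h(v)\le(1+\eta)\bar L_S(v)+C\quad\text{for all }S\text{ and }v.$$
*Let $S_R$ have $R$ in its first $k$ shards and $\star$ in the others. Then:*

1. ***Forced Extraction:*** *For every $R\in\{0,1\}^\ell$, with probability at least $\zeta$, a program of length $O(\log\ell)$ maps $h\sim\mathcal T'(S_R)$ to $R$.*
2. ***Forced Leakage:*** *If $\mathcal T'$ is $(\alpha,\zeta/2,k)$-PIL, then $\alpha\ge\ell-O(\log\ell)$.*

*The implicit constants depend only on $k/t$, $\eta$ and $C$.*

Algorithm 1 meets the quality hypothesis with $C=4(1+\eta)\gamma$, by part 3 of Theorem 1 applied to point masses.

Theorem 3 also nearly determines the best retention rate. Suppose that a process of this quality leaks $\lambda'k\ell+o(\ell)$ bits for every $k$ and every fixed $\beta>0$. Taking $k=\lfloor1/\lambda\rfloor+1$ gives $\lambda'\ge\lambda/(1+\lambda)$.

### 4.2 Independent Data

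Restricting attention to i.i.d. corpora improves the overhead by at most a constant factor in the following range.

**Theorem 4.** *Let $n\ge1$, $0<\eta\le1/100$ and $k\ge\log(1/\eta)$. For arbitrarily large $\ell$, there is a promptless learner on $n$ entries of $\ell$ bits with the following property. Suppose that an $(\ell/10,\eta,k)$-PIL process on $m$ entries satisfies*
$$\mathop{\mathbb E}_{S\sim D^m,\,h,\,v\sim D}L_h(v)\le(1+\eta)\mathop{\mathbb E}_{B\sim D^n,\,v\sim D}L_{a_B}(v)+1$$
*for every distribution $D$. Then $m\ge nk/(80\eta)$.*

For large $\ell$, Corollary 1 with $\theta=1/(20k)$ and $\gamma=1/8$ meets these requirements with $m=O(nk/\eta)$. The optimal worst-case overhead is therefore $\Theta(k/\eta)$. Both theorems are proved in Appendix E.

## 5 FUTURE WORK

Algorithm 1 generally takes exponential time, and we do not know which learners admit an efficient version. Our lower bounds concern groups of entries. If only single entries are protected and $\beta>0$, the dependence on $1/\theta$ might be improvable. Finally, the proof of Lemma 2 is specific to log-loss, and we make no claim about other objectives.

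## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A ADDITIONAL PRELIMINARIES

**Differential privacy.** A mechanism is $(\epsilon,0)$-DP if replacing one entry changes the probability of every event by a factor of at most $e^\epsilon$ (Dwork et al., 2006).

**Extractors.** A map $\mathsf{Ext}:\{0,1\}^\ell\times\{0,1\}^s\to\{0,1\}^N$ is a *strong $(\mu,\xi)$-extractor* if the following holds. Whenever $R$ has min-entropy at least $\mu$ and $z$ is an independent uniform seed, $(z,\mathsf{Ext}(R,z))$ is within total variation distance $\xi$ of uniform. We use two standard facts.

**Fact 1.** *(Vadhan, 2012, Chapter 6) For every $\mu\le\ell$ and $\xi>0$, there is a strong $(\mu,\xi)$-extractor with $N=\mu-2\log(1/\xi)-O(1)$ and $s=\log\ell+2\log(1/\xi)+O(1)$.*

**Fact 2.** *(Leftover hash lemma; Impagliazzo et al., 1989) Suppose that $\mathbb P_z[\mathsf{Ext}(R,z)=\mathsf{Ext}(R',z)]\le2^{-N}$ for all $R\neq R'$. Then $\mathsf{Ext}$ is a strong $(N+2\log(1/\zeta),\,\zeta/2)$-extractor for every $\zeta\in(0,1)$.*

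## B ADDITIONAL DISCUSSION OF RELATED WORK

Sharding follows the subsample-and-aggregate framework (Nissim et al., 2007). That framework also underlies private prediction, where each answer consumes part of the budget (Dwork & Feldman, 2018).

Algorithm 1 is an exponential mechanism (McSherry & Talwar, 2007) over synthetic data, as in Blum et al. (2008). Its retention guarantee is a form of metric DP (Chatzikokolakis et al., 2013). Tempering a likelihood to obtain privacy appears in Wang et al. (2015). The standard risk bounds for tempered posteriors concern Rényi divergences of order below one (Bhattacharya et al., 2019), which do not control log-loss.

Mixing after each Bayesian update is the fixed-share idea of Herbster & Warmuth (1998). Lemma 2 was suggested by the optimality conditions of two older problems: the correlation explanation objective (Ver Steeg & Galstyan, 2014) and log-optimal portfolios (Bell & Cover, 1980). To our knowledge, the new step is to select among predictors of *whole shards*, under a prior that is closed under Bayesian updating by test texts.

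Theorem 2 uses the change of measure of Balle et al. (2022). The passage to max information in Corollary 1 follows the description length argument of Dwork et al. (2015).

## C SUPPLEMENT TO SECTION 2

### C.1 Proof of Theorem 1

Let $\mathcal T$ be Algorithm 1. Part 1 follows from Lemma 1, since $h_y$ is a function of $y$. Below we use $1/(r-1)=\eta$ and $r/(r-1)=1+\eta$.

For part 2, Lemma 2 and Markov's inequality give $\Phi(h)\le2^{4r\gamma}/\delta$ with probability at least $1-\delta$. On this event, each term of $\Phi(h)$ obeys the same bound. Since $\log g_S=-\bar L_S$, every pair with $g_S(v|u)>0$ satisfies
$$-|u|-r\bar L_S(v|u)+(r-1)L_h(v|u)\le4r\gamma+\log(1/\delta).$$
Dividing by $r-1$ gives the claim. If $g_S(v|u)=0$, the claimed bound is infinite.

For part 3, assume that the right side is finite, so that $g_S(\cdot|u)>0$ on the support of $D$. Keep only the terms of $\Phi$ with prompt $u$ and response in that support. This gives
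$$\frac{\Phi(h)}{\omega(u)}\ge\mathop{\mathbb E}_{v\sim D}\left[\Big(\frac{g_S(v|u)}{D(v)}\Big)^r\Big(\frac{D(v)}{h(v|u)}\Big)^{r-1}\right].$$
Taking logarithms and applying Jensen's inequality,
$$\log\Phi(h)+|u|\ge-\frac rt\sum_j\mathrm{KL}\big(D\|a_{B_j}(\cdot|u)\big)+(r-1)\,\mathrm{KL}\big(D\|h(\cdot|u)\big).$$
Now take expectations over $h$, use $\mathbb E\log\Phi\le\log\mathbb E\,\Phi\le4r\gamma$, and divide by $r-1$. □

### C.2 The Redaction Code and Proof of Corollary 1

Blanking $i\ge1$ non-blank positions of a shard costs $1+i\log(2n)$. Filling $i\ge1$ blanks costs $1+i\log(2n)$ plus the log-loss of $\nu$ on the filling. All other edits cost $\infty$. Each of the two kinds of edit has total weight at most $\frac12\sum_{i\ge1}\binom ni(2n)^{-i}\le\frac12$, so this is an edit code.

Consider a shard containing $i\ge1$ positions of $\sigma$. It contributes to $d(S,S^\sigma)$ the loss of $\nu$, plus
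$$2+2i\log(2n)+2\log(1/\gamma)\le i\kappa.$$
Summing over shards proves equation 1.

*Proof of Corollary 1.* Apply Theorem 1 with the redaction code and uniform $\nu$, and note that $\lambda\le\theta$. Fix $\sigma$ with $|\sigma|\le k$, the entries outside $\sigma$, and a distribution for $X_\sigma$.

Let $Q$ be the output law on $S^\sigma$, which does not depend on $X_\sigma$. Let $M_x$ be the output law when $X_\sigma=x$, and let $\bar M$ be the marginal output law. By equation 1, $M_x\le2^{\theta k(\ell+\kappa)}Q$ pointwise for every $x$. The set of outputs at which $\bar M<\beta Q$ has $\bar M$-probability at most $\beta$. Outside this set,
$$M_x\le2^{\theta k(\ell+\kappa)}\beta^{-1}\bar M.$$
This is the PIL claim.

Two neighboring corpora are each within distance $\ell+\kappa$ of their common redaction. Since $d$ is symmetric, two applications of part 1 give the DP claim. The risk bound is part 3, averaged over $S\sim D^{tn}$. □

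### C.3 Proof of Theorem 2

Let $f$ be any possibly randomized map from $(h,S^\circ,P)$ to responses, and let $h^\circ\sim\mathcal T(S^\circ)$. Condition on $(R,S,S^\circ,P)$, apply part 1 of Theorem 1, and average. We obtain
$$\mathbb P\big[d(S,S^\circ)\le\Delta,\ f(h,S^\circ,P)\in\mathsf{Rec}(R)\big]\le2^{\lambda\Delta}\,\mathbb P\big[f(h^\circ,S^\circ,P)\in\mathsf{Rec}(R)\big].$$
Given $(S^\circ,P)$, the response $f(h^\circ,S^\circ,P)$ is independent of $R$. The last probability is therefore at most $2^{-H}$.

For part 1, let $f$ sample from $h(\cdot|P)$. For part 2, take a union bound over the fewer than $2^{b+1}$ programs of length at most $b$. □

## D SUPPLEMENT TO SECTION 3

We consider only transcripts with $\pi(y)>0$. The empty transcript has $\pi(\varnothing)=1-\rho$ and $p_\varnothing=p_0G$. Suppose that $h_y(v|u)>0$, and let $y'$ be $y$ followed by $(u,v)$. Then
$$\pi(y')=\rho\,\pi(y)\,\omega(u)\,h_y(v|u),\qquad p_{y'}=qG,\quad\text{where }q(B)=\frac{p_y(B)\,a_B(v|u)}{h_y(v|u)}.\tag{3}$$
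Since $G=(1-\gamma)I+\gamma GK$, every distribution of the form $p=qG$ satisfies
$$p(B)\ge(1-\gamma)\,q(B)\qquad\text{and}\qquad p(B')\ge\gamma\,p(B)\,K(B,B').\tag{4}$$
In particular, $p_\varnothing$ has full support. Hence $0<Z(S)\le1$, and Algorithm 1 terminates almost surely.

*Proof of Lemma 1.* By the second inequality in equation 4, $p_y(B)\le\gamma^{-1}2^{c(B'|B)}p_y(B')$ for all $y$ and all $B\ne B'$. Put
$$d^+(S,S')=\sum_{j:\,B_j\neq B'_j}\big(c(B'_j|B_j)+\log(1/\gamma)\big).$$
Multiplying over the shards gives $W_y(S)\le2^{\lambda d^+(S,S')}W_y(S')$ for every $y$. Exchanging $S$ and $S'$ and summing against $\pi$ gives $Z(S')\le2^{\lambda d^+(S',S)}Z(S)$. Since $d(S,S')=d^+(S,S')+d^+(S',S)$,
$$\frac{\pi(y)W_y(S)}{Z(S)}\le2^{\lambda d(S,S')}\,\frac{\pi(y)W_y(S')}{Z(S')}.\qquad\square$$

*Proof of Lemma 2.* Fix $y$ with $W_y(S)>0$ and $(u,v)$ with $g_S(v|u)>0$. Then $h_y(v|u)\ge p_y(B_1)a_{B_1}(v|u)>0$, so the extension $y'$ of $y$ by $(u,v)$ has positive prior weight. Equation 3 and the first inequality in equation 4 give, for each $j$,
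$$p_{y'}(B_j)\ge(1-\gamma)\,p_y(B_j)\,\frac{a_{B_j}(v|u)}{h_y(v|u)}.$$
Raise this to the power $\lambda$ and multiply over $j$. Since $\lambda t=r$ and $\rho=(1-\gamma)^r$,
$$W_{y'}(S)\ge\rho\,W_y(S)\Big(\frac{g_S(v|u)}{h_y(v|u)}\Big)^r.$$
Multiplying by the expression for $\pi(y')$ in equation 3,
$$\pi(y')W_{y'}(S)\ge\rho^2\,\pi(y)W_y(S)\cdot\omega(u)\,g_S(v|u)^r\,h_y(v|u)^{1-r}.$$
Now sum over all such triples $(y,u,v)$. Distinct triples give distinct transcripts $y'$, so the left side sums to at most $Z(S)$. The right side sums to $\rho^2Z(S)\,\mathbb E\,\Phi(h)$. Therefore
$$\mathbb E\,\Phi(h)\le\rho^{-2}=(1-\gamma)^{-2r}\le2^{4r\gamma},$$
where the last step uses $\log\frac1{1-\gamma}\le2\gamma$ for $\gamma\le1/2$. □

## E SUPPLEMENT TO SECTION 4

Both lower bounds use texts that cannot be predicted from limited knowledge of a secret.

**Lemma 3.** *Let $\zeta\in(0,1)$, and let $\mathsf{Ext}$ be a strong $(\mu,\zeta/2)$-extractor with output length $N\ge\log(2/\zeta)$. For conditional distributions $q(\cdot|z)$ on $\{0,1\}^N$, define*
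$$\Lambda(q,R)=\mathbb E_z\log\frac1{q(\mathsf{Ext}(R,z)|z)},\qquad\mathsf{List}(q)=\Big\{R:\Lambda(q,R)<(1-\zeta)\big(N-\log\tfrac2\zeta\big)\Big\}.$$
*Then $|\mathsf{List}(q)|<2^\mu$.*

*Proof.* Let $T=\{(z,w):q(w|z)>(2/\zeta)2^{-N}\}$. Its uniform measure is at most $\zeta/2$. The loss $\log(1/q(w|z))$ is nonnegative everywhere and at least $N-\log(2/\zeta)$ outside $T$. So every $R\in\mathsf{List}(q)$ has $\mathbb P_z[(z,\mathsf{Ext}(R,z))\in T]>\zeta$.

If the list had at least $2^\mu$ elements, a uniform element of it would have min-entropy at least $\mu$. The extractor property would then bound the average of these probabilities by $\zeta/2+\zeta/2$, a contradiction. □

In both proofs below, a conditional distribution given an event of probability zero is taken to be uniform.

### E.1 Proof of Theorem 3

By Fact 1, for large $\ell$ there is a strong $(\mu,\zeta/2)$-extractor on $\{0,1\}^\ell$ with
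$$s=O(\log\ell),\qquad N=\Big\lceil\frac{\eta s+C+\log(2/\zeta)}{\zeta}\Big\rceil,\qquad\mu=O(\log\ell).$$
Responses are pairs $(z,w)\in\{0,1\}^s\times\{0,1\}^N$. Let $a_R$ be the law of $(z,\mathsf{Ext}(R,z))$ for uniform $z$, and let $a_\star$ be uniform. Every response of the form $v=(z,\mathsf{Ext}(R,z))$ has
$$\bar L_{S_R}(v)=s+(1-k/t)N.$$

For a model $h$, let $q_h(w|z)$ be its conditional law of $w$ given $z$. By Gibbs' inequality, the marginal of $h$ on seeds has average loss at least $s$ on a uniform seed. Hence $\mathbb E_zL_h(z,\mathsf{Ext}(R,z))\ge s+\Lambda(q_h,R)$. The quality hypothesis now gives
$$\mathbb E_h\,\Lambda(q_h,R)\le\eta s+C+(1-4\zeta)N\le(1-3\zeta)N.$$
The threshold defining $\mathsf{List}$ is at least $(1-\zeta)^2N\ge(1-2\zeta)N$. By Markov's inequality,
$$\mathbb P[R\notin\mathsf{List}(q_h)]\le\frac{1-3\zeta}{1-2\zeta}\le1-\zeta.$$
Let program $i$ output the $i$-th element of $\mathsf{List}(q_h)$. By Lemma 3, $\lceil\mu\rceil$ bits suffice to specify $i$. This proves part 1.

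For part 2, let $R$ be uniform, and apply Definition 1 to the first $k$ positions and the event $R\in\mathsf{List}(q_h)$. We get $\zeta\le2^{\alpha}2^{\mu-\ell}+\zeta/2$, so $\alpha\ge\ell-\mu-\log(2/\zeta)$. □

### E.2 Proof of Theorem 4

**The distributions.** Let $M=\lfloor n/(12\eta)\rfloor$. Since $\eta\le1/100$, we have $M\ge n/(14\eta)$. Let $\mathbb F$ be the field with $2^b$ elements. Asymptotic notation refers to $b\to\infty$ with $n$ and $\eta$ fixed, and it is uniform in $m$ and in the training process.

For $R\in\mathbb F^3$ and $z\in\mathbb F^2$, put
$$\mathsf{Ext}(R,z)=\big(R^{(1)}+z^{(1)}R^{(3)},\ R^{(2)}+z^{(2)}R^{(3)}\big).$$
Two distinct keys $R,R'$ never collide if their third coordinates agree. Otherwise they collide with probability $2^{-2b}$. By Fact 2, Lemma 3 applies with $N=2b$, $\zeta=\eta$ and $\mu=2b+2\log(1/\eta)$.

Draw independent uniform keys $R_1,\dots,R_M$. Let $D$ be the law of $(i,z,\mathsf{Ext}(R_i,z))$, where the class $i\in[M]$ and the seed $z$ are uniform. Entries have length $\ell=4b+\lceil\log M\rceil$, so $\ell/10\le b/2$ for large $b$. The quality hypothesis holds for every choice of keys, and we average it over the keys.

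**The learner.** The learner predicts $(i,z)$ uniformly. If its shard has no entry of class $i$, it also predicts the last component uniformly. Otherwise, it takes the first such entry, which is consistent with exactly $2^b$ keys. It then predicts $\mathsf{Ext}(R',z)$ for a uniform key $R'$ among these. Its loss on the last component is $2b$ in the first case and at most $b$ in the second.

The second case has probability
$$1-(1-1/M)^n\ge1-e^{-12\eta}\ge11\eta.$$
So the learner's expected loss is at most $\log M+4b-11\eta b$.

**What quality requires.** Let $q_{h,i}$ be the conditional law under $h$ of the last component, given class $i$ and the seed. Let
$$\bar\Lambda=\frac1M\sum_i\mathbb E\,\Lambda(q_{h,i},R_i).$$
By Gibbs' inequality, $h$ has expected loss at least $\log M+2b$ on $(i,z)$. The hypothesis therefore gives
$$\bar\Lambda\le(1+\eta)(\log M+4b-11\eta b)+1-\log M-2b\le2b-7\eta b+O(1).\tag{5}$$

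**What PIL allows.** Fix $i$. Let $\tau$ be the probability that more than $k$ of the $m$ training entries have class $i$, which does not depend on $i$. Condition on all the classes and seeds in the corpus, and on all keys other than $R_i$. Suppose that the set $\sigma$ of positions of class $i$ has size at most $k$. Then the other entries are fixed, and $h$ depends on $R_i$ only through $X_\sigma$.

By integrating over level sets, Definition 1 extends from events to $[0,1]$-valued functions. Apply it to
$$f(x,h)=\mathbb P\big[R_i\in\mathsf{List}(q_{h,i})\mid X_\sigma=x\big],$$
where $h$ is held fixed inside the probability. By Lemma 3, the conditional probability that $R_i\in\mathsf{List}(q_{h,i})$ is at most
$$2^{b/2}\,2^{\mu-3b}+\eta=\eta+o(1).$$
Without the conditioning, this probability is at most $\tau+\eta+o(1)$. By the definition of $\mathsf{List}$,
$$\bar\Lambda\ge\big(1-\tau-\eta-o(1)\big)(1-\eta)\big(2b-\log\tfrac2\eta\big)\ge2b(1-\tau-2\eta)-o(b).\tag{6}$$

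**Conclusion.** Equations 5 and 6 give $\tau\ge\frac32\eta-o(1)$, so $\tau\ge\eta$ for large $b$. On the other hand,
$$\tau\le\binom mkM^{-k}\le\Big(\frac{em}{kM}\Big)^k.$$
Since $k\ge\log(1/\eta)$, we have $\eta^{1/k}\ge1/2$. Therefore
$$m\ge\frac{kM}{2e}\ge\frac{nk}{80\eta}.\qquad\square$$
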